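# Lipschitz Bandits on a Continuum: Exact Regret Bounds and Optimal Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic bandits whose expected reward is a Lipschitz function on $[0,1]^d$. With finitely many arms, the least regret that a uniformly good algorithm can have on a given problem is known exactly. With a continuum of arms, the best problem specific upper and lower bounds differ by a power of the horizon $T$. We determine the optimal regret, including its leading constant, for broad classes of reward functions. We call an algorithm uniformly good if it meets a prescribed worst-case regret bound, such as the minimax one, with probability $1-T^{-1+o(1)}$. We bound the regret of such algorithms from below by a linear program over measures, and give an algorithm, OVLB, that attains the bound. In every dimension, OVLB is asymptotically optimal simultaneously at all real-analytic reward functions with interior maximizers. A second version replaces smoothness by a margin condition. At a nondegenerate maximum, the optimal regret is an explicit multiple of $\sqrt{T\log T}$ in every dimension, whereas zooming algorithms incur $T^{(d+2)/(d+4)+o(1)}$.

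## 1. Introduction

Lai and Robbins (1985) showed that the difficulty of a bandit problem with finitely many arms is captured by one number. Any algorithm that performs well on all problems has regret at least $(C(\theta)-o(1))\log T$ on the problem $\theta$, and a single algorithm attains this bound at every $\theta$. Graves and Lai (1997) extended the theory to problems with structure. For Lipschitz rewards, Magureanu, Combes and Proutiere (2014) expressed $C(\theta)$ as an explicit linear program (LP) and matched it with their algorithm OSLB. They observed that their bound does not readily extend to a continuum of arms, and they treated that case by discretization and experiments.

For the continuum, introduced by Agrawal (1995), the theory concerns rates. The minimax regret on $[0,1]^d$ is $T^{(d+1)/(d+2)}$ up to logarithms (Kleinberg, 2004; Kleinberg et al., 2008). Zooming (Kleinberg et al., 2008) and HOO (Bubeck et al., 2011) replace $d$ by the zooming dimension of the problem. The matching lower bounds are worst-case statements over classes of problems (Auer et al., 2007; Slivkins, 2014).

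The closest work is that of Potfer and Perchet (2026). For algorithms with the minimax rate, they give a problem specific lower bound of order $\int_{\{\Delta>T^{-1/(d+2)}\}}\Delta^{-d-1}$, where $\Delta$ is the gap function. Their upper bound truncates a similar integral at a different scale. At a quadratic maximum the two bounds are $\sqrt T$ and $T^{(d+2)/(d+4)}$, so they leave even the exponent undetermined.

In this paper, we establish a Lai–Robbins theory for the continuum. We separate two tasks that zooming algorithms perform together. One is to *search* for a very good arm. The other is to *verify* that no arm is better than it by more than the worst-case guarantee tolerates. We compute the cost of verification exactly, and show that for large classes of problems the cost of search is negligible in comparison.

**Our contributions.**

(a) We prove a lower bound $C_\epsilon(\theta)\log T$, where $\epsilon T$ is the worst-case guarantee and $C_\epsilon(\theta)$ is the value of an LP over measures (Theorem 1). We solve this LP asymptotically for differentiable rewards (Proposition 2).

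(b) We propose OVLB (Optimal Verification for Lipschitz Bandits). It turns any search algorithm into a uniformly good algorithm. Its verification cost is $(1+o(1))C_\epsilon(\theta)\log T$, and it preserves the leading constant of the worst-case guarantee (Theorem 3).

(c) We obtain one algorithm that has the minimax guarantee and is asymptotically optimal at every analytic reward function with interior maximizers. A second one covers nonsmooth rewards under a margin condition (Theorem 4 and Corollary 5).

Regret of order $\sqrt T$ at a smooth maximum, up to logarithms, was known for algorithms tuned to that smoothness (Auer et al., 2007; Bubeck et al., 2011). These results carry no minimax guarantee over Lipschitz functions. Locatelli and Carpentier (2018) and Hadiji (2019) study trade-offs between worst-case exponents over smoothness classes.

Zhao (2026) finds the exact number of samples needed to certify an $\epsilon$-optimal arm when $\epsilon$ is fixed and the error probability tends to zero. The raised cones of Section 3, the density $(\Delta+\epsilon)^{-d-2}$ and the factor $(d+1)(d+2)$ all appear in that work. Here we measure regret, and $\epsilon$ decreases polynomially in $T$. The LP then has polynomially many relevant constraints, and learning it is as much of an issue as sampling from it.

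## 2. Models

The set of arms is $\mathcal X=[0,1]^d$. Fix a norm $\|\cdot\|$ and a constant $L$, both known, and write $\rho(x,y)=L\|x-y\|$. Let $\Theta_L$ be the set of functions $\theta:\mathcal X\to[0,1]$ with $|\theta(x)-\theta(y)|\le\rho(x,y)$.

In round $n$, the algorithm selects $x_n$ and observes a Bernoulli reward $X_n$ of mean $\theta(x_n)$. Algorithms may be randomized and may depend on $T$. We write
$$\theta^\star=\max\theta,\qquad \Delta=\theta^\star-\theta,\qquad v(s)=\mathrm{vol}\{\Delta\le s\}.$$
The random regret is $\mathcal R_\theta=\sum_{n\le T}\Delta(x_n)$. Its expectation under algorithm $\pi$ is $R^\pi_\theta(T)$.

**Uniformly good algorithms.** An algorithm is *$(\epsilon,\delta)$-good* if
$$\mathbb P_\lambda[\mathcal R_\lambda>\epsilon T]\le\delta\qquad\text{for all }\lambda\in\Theta_L.\tag{1}$$
It is *uniformly good at level* $\epsilon=\epsilon_T$ if, for every $\zeta>0$, it is $((1+\zeta)\epsilon,T^{-1+\zeta})$-good for all large $T$. With finitely many arms, Markov's inequality shows that the classical requirement $R^\pi_\lambda(T)=T^{o(1)}$ implies such a bound at each $\lambda$, for every fixed $\epsilon$.

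We consider levels satisfying
$$b\,(\log T/T)^{1/(d+2)}\le\epsilon\le1/\log T\tag{2}$$
for a constant $b>0$. When the first inequality is an equality, we call $\epsilon$ a *minimax level*. Uniformly good algorithms exist at such a level when $b$ is large enough (Appendix C). Our results apply to every $b$ for which they exist.

**Regular problems.** We call $\theta\in\Theta_L$ *regular* if it takes values in $(0,1)$ and satisfies the following two assumptions for some constant $K$.

**Assumption 1.** For all $y\in\mathcal X$ and $s>0$,
$$\mathrm{vol}\{x:\Delta(x)\le s,\ \rho(x,y)\le\Delta(y)+s\}\le Ks^d.$$

**Assumption 2.** There are $0<\alpha\le\alpha'<d+1$ such that $K^{-1}t^{\alpha}\le v(ts)/v(s)\le Kt^{\alpha'}$ whenever $0<s\le ts\le1$.

Assumption 1 always holds when $d=1$. In any dimension, it holds if the slope of $\theta$ is bounded away from $L$ near the maximizers (Appendix B). The same two cases arise in Zhao (2026).

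Assumption 2 holds if $v(s)\asymp s^\beta\log^k(1/s)$ as $s\to0$, with $\beta>0$. For nonconstant real-analytic functions with interior maximizers, $v$ always has this form (Arnold et al., 1988, Chapter 7). Such functions are therefore regular if they belong to $\Theta_L$ and take values in $(0,1)$.

We call $\theta$ *nondegenerate* if it has finitely many maximizers $x_i^\star$, all interior, is $C^2$ near them, and each $H_i=-\nabla^2\theta(x_i^\star)$ is positive definite. Both assumptions then hold, and $v(s)\asymp s^{d/2}$.

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend on $d$, $\rho$ and $b$. In statements about a fixed regular $\theta$, these constants may also depend on $\theta$.

## 3. Regret Lower Bound

Let $I(p,q)$ be the KL divergence between Bernoulli distributions of means $p$ and $q$. For $0<\epsilon<1-\theta^\star$ and $x\in\mathcal X$, define
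$$\lambda^x(y)=\max\{\theta(y),\ \theta^\star+\epsilon-\rho(x,y)\},\qquad I_x(y)=I(\theta(y),\lambda^x(y)).$$
The function $\lambda^x\in\Theta_L$ is the confusing parameter of Magureanu et al. (2014), with its peak raised by $\epsilon$. Let
$$C_\epsilon(\theta)=\inf\Big\{\int\Delta\,dc\ :\ \int I_x\,dc\ge1\ \text{ for all }x\in\mathcal X\Big\},\tag{3}$$
where $c$ ranges over finite nonnegative measures on $\mathcal X$.

**Theorem 1.** *Let $\theta\in\Theta_L$, $0<\epsilon_0<\epsilon<1-\theta^\star$ and $0<\delta<1$. If $\pi$ is $(\epsilon_0,\delta)$-good, then*
$$R^\pi_\theta(T)\ge C_\epsilon(\theta)\big[(1-q)\log(1/\delta)-\log2\big],\qquad q=\frac{\log(1/\delta)}{2T(\epsilon-\epsilon_0)^2}.$$
*It suffices that the guarantee hold at the functions $\lambda^x$. In particular, if $\theta^\star<1$ and $\pi$ is uniformly good at a level $\epsilon$ satisfying (2), then for every $\zeta>0$,*
$$R^\pi_\theta(T)\ge(1-o(1))\,C_{(1+\zeta)\epsilon}(\theta)\log T.\tag{4}$$

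Proofs are given in the appendices. The next result evaluates the LP. Let $\sigma^2=\theta^\star(1-\theta^\star)$, let $V$ be the volume of the unit ball of $\|\cdot\|$, and set
$$\kappa=(d+1)(d+2)\sigma^2L^d/V.$$

**Proposition 2.** *Let $\theta$ be regular, and let $\epsilon\to0$.*

*(i) We have $C_\epsilon(\theta)\asymp\epsilon^{-d-1}v(\epsilon)$.*

*(ii) If the maximizers are interior and $\theta$ is $C^1$ near them, then*
$$C_\epsilon(\theta)\sim\kappa\int_{\mathcal X}\frac{\Delta(x)}{(\Delta(x)+\epsilon)^{d+2}}\,dx.$$

*(iii) If $\theta$ is nondegenerate and the norm is Euclidean, then*
$$C_\epsilon(\theta)\sim\frac{k_d\,\sigma^2L^d}{\epsilon^{1+d/2}}\sum_i\frac1{\sqrt{\det H_i}},\qquad k_d=\frac{2^{d/2-1}(d+2)\,\Gamma(1+d/2)^2}{(d-1)!}.$$

In case (ii), replacing $\epsilon$ by $(1+\zeta)\epsilon$ divides the integral by at most $(1+\zeta)^{d+2}$. Hence (4) then holds with $\zeta=0$.

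Theorem 1 also shows that zooming algorithms really incur their upper bound. Let $\theta$ be regular with $v(s)\asymp s^\beta$, and put $z=d-\beta$. The gap function of $\lambda^x$ is $\min\{\Delta+\epsilon,\rho(x,\cdot)\}$. Its near-optimal sets therefore have volume $O(s^\beta)$, uniformly in $x$ and $\epsilon$.

An algorithm with the zooming guarantee thus has regret at most $\eta T$ on all these functions, where $\eta=T^{-1/(z+2)+o(1)}$ and we may take $\eta\ge T^{-1/2}$. By Markov's inequality, it is $(4\eta,1/4)$-good on them. Theorem 1 with $\epsilon=8\eta$ gives
$$R^\pi_\theta(T)\ge T^{(z+1)/(z+2)-o(1)}.$$
At a minimax level, the bound (4) is only $T^{(z+1)/(d+2)+o(1)}$. A different kind of algorithm is needed to attain it.

## 4. Algorithms

Let $\mathcal P(s)$ be the coarsest dyadic partition of $\mathcal X$ into equal cubes of $\rho$-diameter at most $s$. These partitions are nested. For $s\le1$, their cubes have volume $\gtrsim s^d$. We write $\ell=\log T$ and $\gamma=1/\log\ell$, and take $T$ large.

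### 4.1 Elimination on a Tree

We use a standard subroutine (see Auer and Ortner, 2010). A *tree* consists of finite sets of nodes $G_0,G_1,\dots$, each node being labelled by an arm. Each node of $G_j$ has at least one child in $G_{j+1}$, and each node of $G_{j+1}$ has one parent.

Given confidence parameters $\delta_j\in(0,1]$, *elimination* starts from $S_0=G_0$. In phase $j$, it plays each node of $S_j$ exactly $\lceil4^j\log(2|S_j|/\delta_j)\rceil$ times. A node *survives* if its average reward in this phase is within $3\cdot2^{-j}$ of the largest one. The children of the survivors form $S_{j+1}$.

Nested partitions define a tree whose nodes are the cubes, labelled by their centers. The *Lipschitz tree* is the one given by $(\mathcal P(2^{-j}))_{j\ge0}$.

### 4.2 The OVLB Algorithm

OVLB has three inputs: a level $\epsilon$, an arbitrary *search* algorithm $\mathcal A$, and a *fallback* algorithm $\mathcal B$ that is uniformly good at level $\epsilon$. It uses scales $h\ll g\ll\epsilon\ll r\ll D$, given by
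$$h=\gamma^{d+3}\epsilon,\qquad g=\gamma\epsilon,\qquad r=\epsilon/\gamma,\qquad D=\gamma^{-(d+4)^2}\epsilon.$$
To *measure* an arm $x$ is to play it $\lceil\ell/h^2\rceil$ times and record the average $\tilde\theta(x)$ of these rewards. We write $P_a(1)=a$ and $P_a(0)=1-a$.

---

**Algorithm 1: OVLB$(\epsilon,\mathcal A,\mathcal B)$**

**Step 1 (localize).** Run phases $0,\dots,\lceil\log_2(1/r)\rceil$ of elimination on the Lipschitz tree, with $\delta_j=T^{-2}$.

The set $G$ of *candidates* consists of the centers of the cubes of $\mathcal P(h)$ that lie in a survivor of the last phase. For $x\in G$, let $\mathcal N(x)$ be the set of centers $y$ of $\mathcal P(h)$ with $\rho(x,y)\le2D$. Put
$$G^+=\bigcup_{x\in G}\mathcal N(x),\qquad Z=|G^+|D\ell/h^2.$$
If $Z>gT$, run $\mathcal B$ from scratch for all remaining rounds.

**Step 2 (estimate).** Play each $y\in G^+$ exactly $\lceil\sqrt\ell/h^2\rceil$ times. Let $\hat\theta(y)$ be its average reward.

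**Step 3 (estimate the maximum).** Measure candidates in decreasing order of $\hat\theta$, until one satisfies $\tilde\theta(x)\ge\hat\theta(x)-2h$ or none is left. Let $m$ be the largest measurement, and put $U=m+\epsilon+4g$.

**Step 4 (test).** Define
$$\theta^+(y)=\hat\theta(y)+h,\qquad \hat\lambda^x(y)=U-\rho(x,y),\qquad \hat\Delta(y)=\min\{3D,(m+5h-\hat\theta(y))_+\}.$$
Put $\hat I_x(y)=I(\theta^+(y),\hat\lambda^x(y))$ if $y\in\mathcal N(x)$ and $\theta^+(y)<\hat\lambda^x(y)<1$. Otherwise put $\hat I_x(y)=0$. Let $\hat c$ solve
$$\min_{c\in[0,h^{-2}]^{G^+}}\sum_yc_y\hat\Delta(y)\quad\text{s.t.}\quad\sum_yc_y\hat I_x(y)\ge1\ \text{ for all }x\in G\text{ with }\hat I_x(x)\ge h^2.\tag{5}$$
Play each $y\in G^+$ exactly $n_y=\lceil(1+\gamma)\hat c_y\ell\rceil$ times. *Reject* the candidate $x$ if
$$\Lambda_x:=\sum\log\frac{P_{\theta^+(x_n)}(X_n)}{P_{\hat\lambda^x(x_n)}(X_n)}\ge\ell,$$
where the sum is over the rounds $n$ of this step with $\hat I_x(x_n)>0$.

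**Step 5 (repair).** Measure every candidate that is neither rejected nor already measured. Let $\hat m$ be the largest measurement of Steps 3 and 5, attained at $\hat x$.

**Step 6 (search).** Run $\mathcal A$ from scratch. As soon as the sum of $\hat m-X_n$ over the rounds of this step exceeds $3gT$, stop $\mathcal A$ and play $\hat x$ until the end.

---

Both $\mathcal A$ and $\mathcal B$ are run with horizon parameter $T$. The program (5) is always feasible, since $c\equiv h^{-2}$ satisfies its constraints.

The pattern of estimation, LP sampling and recovery is known for finitely many arms (Graves and Lai, 1997; Lattimore and Szepesvári, 2017). So is the separation of search from verification (Karnin, 2016). The continuum raises two further difficulties.

First, the number of candidates can be a power of $T$. The threshold in the OSLB index grows linearly with the number of arms, and even a union bound would spoil the constant. Step 4 uses the threshold $\log T$. This suffices because only the test of the candidate next to a maximizer has to be correct.

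Second, estimating all coefficients of the LP reliably would cost more than the lower bound itself. Step 2 therefore uses few samples, and polynomially many of its estimates may be wrong. The box constraint in (5) and the truncation in $\hat\Delta$ limit the damage caused by each error.

### 4.3 Two Search Algorithms

Both search algorithms start by estimating the size of the near-optimal set. Let $\tau=T^{-1/(4d+8)}$. They play each center of $\mathcal P(\tau)$ exactly $\lceil\ell/\tau^2\rceil$ times. Let $\hat v$ be the total volume of the cubes whose average reward is within $4\tau$ of the largest one.

**Algorithm $\mathcal A_1$.** If $\hat v\le\tau^{d/2-1/12}$, run elimination on the tree $(\mathcal P(\gamma2^{-j/2}))_{j\ge0}$ with $\delta_j=\min\{1,4^j/T\}$.

Otherwise, run the linear bandit algorithm of Lattimore et al. (2020, Section 5) on the centers of $\mathcal P(1/T)$. The features are the monomials of degree at most $T^{\xi/d}$ in each variable, where $\xi=1/(6d+12)$.

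**Algorithm $\mathcal A_2$.** Draw $2k$ independent uniform arms, where $k=\lceil\hat v^{-(2d+4)}\rceil$. Run elimination on them, each arm being its own only child, with $\delta_j=\min\{1,4^j/T\}$.

Subsampling the arms, and estimating the margin exponent first, are ideas from infinitely many armed bandits (Wang et al., 2008; Carpentier and Valko, 2015).

## 5. Regret Analysis

### 5.1 The Cost of Verification

**Theorem 3.** *Let $\epsilon$ satisfy (2), let $\mathcal B$ be uniformly good at level $\epsilon$, and let $\mathcal A$ be any algorithm. Put $\pi=\mathrm{OVLB}(\epsilon,\mathcal A,\mathcal B)$.*

*(i) The algorithm $\pi$ is uniformly good at level $\epsilon$.*

*(ii) For every regular $\theta$, as $T\to\infty$,*
$$R^\pi_\theta(T)\le(1+o(1))\,C_\epsilon(\theta)\log T+3(\log\log T)\,R^{\mathcal A}_\theta(T)+\epsilon^{-1}\log^2T.$$

The last term is negligible when $v(\epsilon)/(\epsilon^d\log T)\to\infty$. At a minimax level, this holds whenever $v(s)\gtrsim s^\beta$ for some $\beta<d$. Letting $\mathcal A$ play a maximizer of $\theta$ shows that the lower bound is tight at every such regular $\theta$.

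The theorem also tells us, up to a factor $\log\log T$, on which classes of such problems one algorithm can attain the bound. It is sufficient that some algorithm, with no worst-case guarantee, have regret $o(C_\epsilon(\theta)\log T/\log\log T)$ at each $\theta$ in the class. It is clearly necessary that some algorithm have regret $O(C_\epsilon(\theta)\log T)$.

### 5.2 Asymptotic Optimality

**Theorem 4.** *Let $\epsilon=b(\log T/T)^{1/(d+2)}$, and let $\mathcal B$ be uniformly good at this level. The algorithms $\pi_i=\mathrm{OVLB}(\epsilon,\mathcal A_i,\mathcal B)$ are uniformly good at level $\epsilon$. They satisfy*
$$R^{\pi_i}_\theta(T)\le(1+o(1))\,C_\epsilon(\theta)\log T$$
*at every regular $\theta$ in the following classes.*

- *For $\pi_1$: $\theta$ is nondegenerate, or $\theta$ is $C^\infty$ on $\mathcal X$ and all its maximizers are interior.*
- *For $\pi_2$: $v(s)\asymp s^\beta$ for some $\beta$ with $0<\beta<1$ and $\beta\le d/2$.*

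By (4), no algorithm with the slightly stronger guarantee $(1-\zeta)\epsilon$ has a smaller leading term at any of these problems. When $\theta$ is $C^1$ near interior maximizers, the slack $\zeta$ disappears. This gives the following statement.

**Corollary 5.** *Let $\theta$ belong to the first class of Theorem 4. For example, let $\theta\in\Theta_L$ be real-analytic, with values in $(0,1)$ and only interior maximizers. Then*
$$R^{\pi_1}_\theta(T)\sim\kappa\log T\int_{\mathcal X}\frac{\Delta(x)\,dx}{(\Delta(x)+\epsilon)^{d+2}}.$$
*Every algorithm $\pi$ that is uniformly good at level $\epsilon$, even one designed for $\theta$, satisfies*
$$\liminf_{T\to\infty}R^\pi_\theta(T)/R^{\pi_1}_\theta(T)\ge1.$$
*If $\theta$ is nondegenerate and the norm is Euclidean, then*
$$R^{\pi_1}_\theta(T)\sim\frac{k_d\,\theta^\star(1-\theta^\star)L^d}{b^{1+d/2}}\Big(\sum_i\frac1{\sqrt{\det H_i}}\Big)\sqrt{T\log T}.$$

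The last rate is independent of $d$ for a simple reason. About $\epsilon^{-d/2}$ cells of width $\epsilon$ must be checked, each at cost $\epsilon^{-1}\log T$, and $\epsilon^{d+2}\asymp\log T/T$.

On the interval, $k_1=3\pi/(4\sqrt2)$. For the quadratic reward in the experiments of Magureanu et al. (2014), the optimal regret is asymptotic to $0.0592\ldots\times Lb^{-3/2}\sqrt{T\log T}$.

The table compares rates, up to logarithmic factors.

| Problem | Zooming rate | Optimal rate |
|---|---|---|
| $d=1$, $v(s)\asymp s^\beta$, $0<\beta\le1/2$ | $T^{(2-\beta)/(3-\beta)}$ | $T^{(2-\beta)/3}$ |
| Analytic, interior maximizers, zooming dimension $z$ | $T^{(z+1)/(z+2)}$ | $T^{(z+1)/(d+2)}$ |
| Nondegenerate | $T^{(d+2)/(d+4)}$ | $T^{1/2}$ |

## 6. Conclusion

The LP that governs discrete Lipschitz bandits has a continuous counterpart, obtained by raising the confusing cones to the level of the worst-case guarantee. It gives the optimal regret with its leading constant, and one algorithm attains it at all analytic rewards with interior maximizers.

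The results are asymptotic, the error terms vanish slowly, and the horizon must be known. We do not obtain the optimal constant for flat maxima, which violate Assumption 2. Nor do we obtain it for sharp peaks such as the triangular reward, where our search cost exceeds the verification cost. These cases remain open, as does the design of a practical anytime algorithm with the same constant.

## Appendix A. Proof of Theorem 1

Throughout the appendices, we write $u=\Delta+\epsilon$ and
$$w_x(y)=\lambda^x(y)-\theta(y)=(u(y)-\rho(x,y))_+\le u(x).$$
The identity $I(a,a')=\int_a^{a'}\frac{t-a}{t(1-t)}dt$ gives
$$I(a,a')=\frac{(a'-a)^2}{2t(1-t)}\ge2(a'-a)^2\quad\text{for some }t\text{ between }a\text{ and }a'.\tag{6}$$

Let $c(\cdot)=\mathbb E_\theta\sum_{n\le T}\mathbf 1\{x_n\in\cdot\}$, so that $R^\pi_\theta(T)=\int\Delta\,dc$. By (3), it suffices to prove that for every $x$,
$$\int I_x\,dc\ge(1-q)\log(1/\delta)-\log2.$$
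We may assume that $q<1$ and $\int I_x\,dc\le\log(1/\delta)$.

Let $W=\sum_nw_x(x_n)$ and $E=\{W<(\epsilon-\epsilon_0)T\}$. Since $\max\lambda^x=\theta^\star+\epsilon$, we have $\mathcal R_{\lambda^x}\ge\epsilon T-W$. Hence $\mathbb P_{\lambda^x}[E]\le\delta$.

By the Cauchy–Schwarz inequality and (6),
$$\mathbb E_\theta W^2\le T\int w_x^2\,dc\le\tfrac T2\log(1/\delta).$$
Markov's inequality gives $\mathbb P_\theta[E]\ge1-q$. The chain rule and the data processing inequality (see Garivier et al., 2019) now yield
$$\int I_x\,dc=\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\lambda^x})\ge I(\mathbb P_\theta[E],\mathbb P_{\lambda^x}[E])\ge(1-q)\log(1/\delta)-\log2.$$

For (4), fix $0<\zeta'<\min\{\zeta,1\}$. Apply the bound with the levels $(1+\zeta')\epsilon<(1+\zeta)\epsilon$ and with $\delta=T^{-1+\zeta'}$. By (2), $q\to0$. Then let $\zeta'\to0$. ∎

## Appendix B. Proof of Proposition 2

### B.1 Sufficient conditions for Assumption 1

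The points $x$ in Assumption 1 satisfy $|\rho(x,y)-\Delta(y)|\le s$. This proves the assumption for $d=1$.

In general, suppose that there are $\omega,s_0\in(0,1)$ such that $|\theta(x)-\theta(y)|\le(1-\omega)\rho(x,y)$ whenever $\Delta(x)\le s_0$ and $\rho(x,y)\le s_0$. Following the segment from $x$ to $y$, we get, for $\Delta(x)\le s_0$ and all $y$,
$$\Delta(y)\le\Delta(x)+\rho(x,y)-\omega\min\{\rho(x,y),s_0\}.\tag{7}$$
For $s<\omega s_0/2$, the set in Assumption 1 therefore lies within distance $2s/\omega$ of $y$. For larger $s$ the assumption is trivial.

If $\theta$ is $C^1$ near its maximizers and these are interior, its gradient vanishes on them. Then (7) holds for any $\omega<1$ and a suitable $s_0$.

### B.2 Proof of (i)

If $\rho(x,y)\le u(x)/4$, then $w_x(y)\ge u(x)/2$ and $u(y)\le2u(x)$. These points $y$ occupy a volume $\gtrsim u(x)^d$. By (6), a constant multiple of the density $u^{-d-2}$ is feasible in (3). Hence
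$$C_\epsilon(\theta)\lesssim\int u^{-d-1}\lesssim\sum_{j\ge0}(2^j\epsilon)^{-d-1}v(2^j\epsilon)\lesssim\epsilon^{-d-1}v(\epsilon).\tag{8}$$
We used the upper bound in Assumption 2, which extends to $ts>1$ because $v$ is constant on $[1,\infty)$.

For the converse, Assumption 2 provides a constant $t>2$ such that $v(t\epsilon)\ge2v(2\epsilon)$ for small $\epsilon$. The set $E=\{2\epsilon<\Delta\le t\epsilon\}$ then has volume at least $v(\epsilon)$.

If $x\in E$ and $w_x(y)>0$, then $\Delta(x)<2\Delta(y)+\epsilon$, so $\Delta(y)>\epsilon/2$. Since $\theta$ is bounded away from $0$ and $1$, (6) gives $I_x(y)\lesssim\epsilon^2$. Assumption 1 with $s=t\epsilon$ now gives
$$\int_EI_x(y)\,dx\lesssim\epsilon^{d+2}\mathbf 1\{\Delta(y)>\epsilon/2\}\lesssim\epsilon^{d+1}\Delta(y).$$
Integrating against a feasible $c$ yields $v(\epsilon)\lesssim\epsilon^{d+1}\int\Delta\,dc$, which proves (i).

Since $v(\epsilon)\gtrsim\epsilon^d$, we also have $C_\epsilon(\theta)\to\infty$.

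### B.3 Proof of (ii) and (iii)

Integration in polar coordinates shows that, for $a>0$,
$$\kappa\int_{\mathbb R^d}\frac{(a-L\|z\|)_+^2}{2\sigma^2}\,dz=a^{d+2}.\tag{9}$$

Fix $\zeta\in(0,1/4)$. Choose $s_0$ so small that the following hold.

- If $\Delta(x)\le s_0$, the $\rho$-ball of radius $s_0$ around $x$ lies in $\mathcal X$, and $\theta$ is $\zeta$-Lipschitz for $\rho$ on it.
- If $|t-\theta^\star|\le s_0$, then $|t(1-t)/\sigma^2-1|\le\zeta$.

Let $E=\{\Delta\le s_0/4\}$ and $\epsilon<s_0/4$. If $x\in E$ and $w_x(y)>0$, then (7) with $\omega=1-\zeta$ gives $\rho(x,y)\le2u(x)$. Consequently
$$|u(x)-u(y)|\le2\zeta u(x),\qquad I_x(y)=(1+O(\zeta))\frac{w_x(y)^2}{2\sigma^2}.\tag{10}$$
Write $\Phi=\kappa\int\Delta u^{-d-2}$. Below, $K_\zeta$ denotes constants that may depend on $\zeta$ but not on $\epsilon$.

*Upper bound.* For $x\in E$, we have $w_x(y)\ge(u(x)-(1+\zeta)\rho(x,y))_+$. By (9) and (10), a density $(1+O(\zeta))\kappa u^{-d-2}$ satisfies the constraints indexed by $E$.

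For $x\notin E$, we have $w_x\ge s_0/8$ within distance $s_0/16$ of $x$. Adding a constant density $K_\zeta$ satisfies these constraints too. Thus
$$C_\epsilon(\theta)\le(1+O(\zeta))\Phi+K_\zeta.$$

*Lower bound.* Let $\phi=\kappa(\Delta-2\zeta u)_+u^{-d-2}\mathbf 1_E$. By (10), $w_x(y)>0$ implies
$$\phi(x)\le(1+O(\zeta))\kappa\Delta(y)u(y)^{-d-2}.$$
Using (9) with $a=u(y)$, we get $\int\phi(x)I_x(y)\,dx\le(1+O(\zeta))\Delta(y)$. Integrating against feasible measures gives
$$(1+O(\zeta))C_\epsilon(\theta)\ge\int\phi\ge\Phi-2\zeta\kappa\int u^{-d-1}-K_\zeta.$$
By (8) and (i), $\int u^{-d-1}\lesssim C_\epsilon(\theta)$. Letting $\epsilon\to0$ and then $\zeta\to0$ proves (ii).

For (iii), substitute $x=x_i^\star+\sqrt{2\epsilon}\,H_i^{-1/2}z$ near each maximizer. Dominated convergence gives
$$\epsilon^{1+d/2}\int\Delta u^{-d-2}\longrightarrow\sum_i\frac{2^{d/2}}{\sqrt{\det H_i}}\int_{\mathbb R^d}\frac{\|z\|^2\,dz}{(1+\|z\|^2)^{d+2}}.$$
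The last integral equals $V\frac d2\,\Gamma(1+d/2)^2/(d+1)!$. Multiplying by $\kappa$ gives the stated constant. ∎

## Appendix C. Proof of Theorem 3

In the analysis, every phase and step is run to completion, even beyond round $T$. Step 6 and the fallback last $T$ rounds. These conventions can only increase the regret. We fix a maximizer $x^\star$, and write $[y]$ for the center of the cube of $\mathcal P(h)$ that contains $y$.

### C.1 Elimination

Phase $j$ *fails* if one of its averages differs from its mean by more than $2^{-j}$. By Hoeffding's inequality, this has conditional probability at most $\delta_j$.

**Lemma 6.** *Suppose that $\mu\le1$ and $B\ge1$ satisfy the following conditions.*

- *We have $\theta\le\mu$ at all nodes, and some branch $(z_j)$ has $\theta(z_j)\ge\mu-2^{-j}$ for all $j$.*
- *If $y$ descends from $x\in G_j$, then $\mu-\theta(y)\le B(\mu-\theta(x)+2^{-j})$.*

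*Let $N_j$ be the number of nodes of $G_j$ with $\mu-\theta\le14B2^{-j}$, and measure regret relative to $\mu$.*

*(i) If no phase before $j$ fails, all arms played from phase $j$ on satisfy $\mu-\theta\le14B2^{-j}$, and phase $j$ has regret $\lesssim B2^jN_j\log(2N_j/\delta_j)$. If phase $j$ does not fail either, then $z_j$ survives it, and all its survivors satisfy $\mu-\theta\le6\cdot2^{-j}$.*

*(ii) If $\delta_j=\min\{1,4^j/T\}$, the expected regret over $T$ rounds is*
$$\lesssim B\Big(\sqrt T+\sum_{j:\,4^j\le T}2^jN_j\log(2N_jT4^{-j})\Big).$$

*Proof.* Suppose that $z_j\in S_j$ and that phase $j$ does not fail. The average of $z_j$ is at least $\mu-2\cdot2^{-j}$, and no average exceeds $\mu+2^{-j}$. So $z_j$ survives, and every survivor has mean at least $\mu-6\cdot2^{-j}$. The descendants of the survivors satisfy $\mu-\theta\le7B2^{-j}=14B2^{-(j+1)}$. Part (i) follows by induction, using $|S_j|\le N_j$.

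For (ii), let $J$ be the largest integer with $4^J\le T$. Let $F$ be the minimum of $J$ and the index of the first failing phase. Part (i) covers the phases before $F$. The remaining rounds cost at most $14BT2^{-F}$, and
$$\mathbb E[T2^{-F}]\le\sum_{j<J}2^j+T2^{-J}\le3\sqrt T.\qquad∎$$

For any function in $\Theta_L$, the Lipschitz tree satisfies these conditions with $\mu=\theta^\star$ and $B=1$. The branch consists of the cubes containing $x^\star$, and $N_j\lesssim2^{jd}v(15\cdot2^{-j})$.

Take $\delta_j=T^{-2}$ and $2^J\le T$. With probability at least $1-1/T$, none of the phases $0,\dots,J$ fails. Their total regret is then
$$\lesssim\ell\sum_{j\le J}2^{j(d+1)}v(15\cdot2^{-j})\lesssim\ell\,2^{J(d+1)}.\tag{11}$$
Later phases cost at most $14\cdot2^{-J}$ per round. Choosing $2^{-J}\asymp(\ell/T)^{1/(d+2)}$ shows that elimination is uniformly good at a minimax level, as claimed in Section 2.

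We say that Step 1 *succeeds* if none of its phases fails. In that case:

- $[x^\star]$ is a candidate;
- $\Delta\le7r$ on the cubes of all candidates;
- $\Delta\le3D$ on $G^+$.

Each arm of $G^+$ is played at most $3\ell/h^2$ times in Steps 2–5. Therefore
$$\text{if Step 1 succeeds, Steps 2–5 have regret at most }9Z.\tag{12}$$

### C.2 Proof of (i)

Let $\theta\in\Theta_L$ be arbitrary. No constant in this subsection depends on $\theta$.

Step 1 succeeds with probability at least $1-1/T$. By (11) and (2), its regret is then $\lesssim\ell r^{-d-1}\lesssim gT$. If the fallback is called, the remaining regret is controlled by the guarantee of $\mathcal B$.

Suppose that the fallback is not called. Then $Z\le gT$, so $|G|\le T$, and Steps 2–5 cost at most $9gT$ by (12). We exclude three further events.

(E1) *Some measurement has error larger than $h$.* By Hoeffding's inequality, this has probability at most $2|G|T^{-2}\le2/T$.

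(E2) *The candidate $z=[x^\star]$ is rejected although $\theta(z)\ge U$.* Condition on the history before Step 4, and suppose that $\theta(z)\ge U$. Every $y$ with $\hat I_z(y)>0$ satisfies $\theta(y)\ge\hat\lambda^z(y)>\theta^+(y)$.

For $a<a'$, the expectation of $P_a(X)/P_{a'}(X)$ decreases with the mean of $X$, and equals one when this mean is $a'$. Hence $\mathbb E\,e^{\Lambda_z}\le1$, and (E2) has probability at most $1/T$.

(E3) *Some partial sum of $X_n-\theta(x_n)$ in Step 6 exceeds $gT$ in absolute value.* By the maximal Azuma–Hoeffding inequality and (2), this has probability at most $2e^{-2g^2T}\le1/T$.

Assume that none of these events occurs. The candidate $z$ is measured or rejected. If it is measured, then $\hat m\ge\theta^\star-2h$. If it is rejected, then $\theta^\star\le\theta(z)+h<U+h$. Since $\hat m\ge m$, both cases give
$$\theta^\star\le\hat m+\epsilon+5g,\qquad\Delta(\hat x)\le\epsilon+6g.\tag{13}$$

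Suppose that $\mathcal A$ runs for $t$ rounds. Its regret is
$$t(\theta^\star-\hat m)+\sum(\hat m-X_n)+\sum(X_n-\theta(x_n)).\tag{14}$$
This is at most $t(\epsilon+5g)+4gT+1$. Each of the other $T-t$ rounds of Step 6 costs at most $\epsilon+6g$. The total regret is therefore at most $(1+O(\gamma))\epsilon T$.

We have shown that if $\mathcal B$ is $(\epsilon',\delta')$-good, then $\pi$ is $(\max\{\epsilon,\epsilon'\}+O(\gamma\epsilon),\ \delta'+5/T)$-good. This proves (i). ∎

### C.3 Proof of (ii)

Fix a regular $\theta$, and write $C=C_\epsilon(\theta)\asymp\epsilon^{-d-1}v(\epsilon)$. We repeatedly use that any fixed power of $1/\gamma$ is $\ell^{o(1)}$. In particular, $D=o(\gamma)$ by (2).

The failure of Step 1 and the events (E1)–(E3) have total probability at most $5/T$. They contribute at most $5$ to the expected regret.

**Step 1.** If this step succeeds, then by (11) and Assumption 2 its regret is
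$$\lesssim\ell\,\epsilon^{-d-1}v(\epsilon)\sum_{j:\,2^{-j}\ge r/2}(2^{-j}/\epsilon)^{\alpha'-d-1}\lesssim\gamma^{d+1-\alpha'}C\ell=o(C\ell).$$
Moreover, $|G^+|\lesssim h^{-d}v(4D)$, so that
$$Z\le\gamma^{-O(1)}C\ell.\tag{15}$$
By (2) and Assumption 2, $C\ell\lesssim v(\epsilon)\epsilon T\lesssim\ell^{-\alpha}\epsilon T$. Hence $Z\le gT$ for large $T$, and the fallback is not called. From now on, we condition on a successful outcome of Step 1.

**Steps 2 and 3.** Step 2 costs $O(Z\ell^{-1/2})$.

Call $y\in G^+$ *bad* if $|\hat\theta(y)-\theta(y)|>h$. This has probability at most $p=2e^{-2\sqrt\ell}$. Call a candidate $x$ *spoiled* if $\mathcal N(x)$ contains a bad arm. Let $W$ be the number of bad arms plus the number of spoiled candidates. Since $|\mathcal N(x)|\lesssim(D/h)^d$,
$$\mathbb EW\le\gamma^{-O(1)}p\,|G^+|.\tag{16}$$

Outside (E1), Step 3 stops at the latest at the first candidate that is not bad. It therefore costs $O((1+W)D\ell/h^2)$.

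Define the event
$$\mathcal L=\{\theta^\star-4h\le m\le\theta^\star+h\}.$$
Outside (E1), this event holds whenever $[x^\star]$ is not bad. Indeed, either $[x^\star]$ is measured in Step 3, or that step stops earlier at some $x$ with
$$\tilde\theta(x)\ge\hat\theta([x^\star])-2h\ge\theta^\star-4h.$$
By (12), the outcomes outside both (E1) and $\mathcal L$ contribute at most $9pZ$ to the expected regret of Steps 2–5.

On $\mathcal L$, the definitions give two estimates. If $y\in G^+$ is not bad, then
$$\Delta(y)\le\hat\Delta(y)\le\Delta(y)+7h.\tag{17}$$
If $x\in G$ is not spoiled, and $y\in\mathcal X$ satisfies $[y]\in\mathcal N(x)$, then
$$\hat\lambda^x([y])-\theta^+([y])\ge u(y)-\rho(x,y)+4g-8h\ge u(y)-\rho(x,y)+3g.\tag{18}$$
In (18), both $\hat\lambda^x([y])$ and $\theta^+([y])$ are within $4D$ of $\theta^\star$. In particular, they are bounded away from $0$ and $1$.

**Step 4.** The main point is that the empirical LP is nearly as good as the true one, in spite of the bad arms.

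**Lemma 7.** *On $\mathcal L$,*
$$\sum_y\hat c_y\Delta(y)\le(1+O(\gamma))C+6DW/h^2.$$

*Proof.* Let $c$ be feasible in (3), with $\int\Delta\,dc\le(1+\gamma)C$. We convert it into a feasible point of (5).

*Few candidates rely on distant arms.* Call a candidate $x$ *remote* if $\int_{\{\Delta>D\}}I_x\,dc>\gamma$.

Fix $y$. The cubes of the candidates $x$ with $w_x(y)>0$ lie in the set of Assumption 1 with $s=7r$. So there are $\lesssim(r/h)^d$ such candidates, and each has $I_x(y)\lesssim r^2$. Since $c\{\Delta>D\}\le2C/D$, the number $W'$ of remote candidates satisfies
$$W'r/h^2\lesssim\gamma^{-1}(r/h)^{d+2}(r/D)\,C=\gamma^{2d+6}C.\tag{19}$$

*Truncation.* Define a vector $c'$ on $G^+$ by three operations.

1. Restrict $c$ to $\{\Delta\le D\}$.
2. On each cube of $\mathcal P(g)$ whose mass exceeds $g^{-2}$, scale the measure down to mass $g^{-2}$.
3. Move the mass at each $y$ to $[y]$, discarding it if $[y]\notin G^+$.

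Then $c'_y\le g^{-2}$ for all $y$. Counting separately the mass that comes from $\{\Delta>\epsilon\}$ and from $\{\Delta\le\epsilon\}$, we get
$$\sum_yc'_y\lesssim C/\epsilon+g^{-d-2}v(2\epsilon)\lesssim\gamma^{-d-2}C/\epsilon.$$
Since $h=\gamma^{d+3}\epsilon$, it follows that
$$\sum_yc'_y(\Delta(y)+7h)\le(1+\gamma)C+8h\sum_yc'_y\le(1+O(\gamma))C.\tag{20}$$

*Constraints.* Let $x$ be a candidate that is neither spoiled nor remote. We claim that
$$\sum_yc'_y\hat I_x(y)\ge(1-\gamma)^2.\tag{21}$$
Put $Y=\{y:\Delta(y)\le D,\ w_x(y)>0\}$. If a cube of $\mathcal P(g)$ meets $Y$, each of its points $y$ satisfies $\rho(x,[y])\le D+\epsilon+g\le2D$. So $[y]\in\mathcal N(x)$, no mass of this cube is discarded in the third operation, and (18) applies. There are two cases.

Suppose that some cube that was scaled down meets $Y$. On that cube, $u(y)-\rho(x,y)>-2g$. By (18) and (6), $\hat I_x([y])\ge2g^2$ there. The cube has mass $g^{-2}$, so (21) holds.

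Otherwise, all the mass of $c$ on $Y$ is kept. For $y\in Y$, (18) and (6) give
$$\hat I_x([y])\ge(1-O(D))I_x(y)\ge(1-\gamma)I_x(y).$$
As $x$ is not remote, $\int_YI_x\,dc\ge1-\gamma$, and (21) follows.

*Comparison.* Put $c''_y=h^{-2}$ if $y$ is a spoiled or remote candidate, and $c''_y=(1-\gamma)^{-2}c'_y$ otherwise. Then $(1-\gamma)^{-2}c'\le c''\le h^{-2}$.

If a spoiled or remote candidate has a constraint in (5), its own coordinate satisfies that constraint. The other constraints hold by (21). So $c''$ is feasible in (5). By (17) and the optimality of $\hat c$,
$$\sum_y\hat c_y\Delta(y)\le\sum_yc''_y\hat\Delta(y)+\frac{3DW}{h^2}\le\frac{\sum_yc'_y(\Delta(y)+7h)}{(1-\gamma)^2}+\frac{8rW'}{h^2}+\frac{6DW}{h^2}.$$
The lemma follows from (19) and (20). ∎

On $\mathcal L$, Step 4 therefore costs at most
$$(1+O(\gamma))C\ell+O(WD\ell/h^2)+3D|G^+|.$$

**Step 5.** Condition on the history before Step 4. Assume that $\mathcal L$ holds, and let $x$ be a candidate that is not spoiled. By (18), $\hat I_x(x)\ge2\epsilon^2\ge h^2$. So $x$ has a constraint in (5), and
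$$M:=\sum_yn_y\hat I_x(y)\ge(1+\gamma)\ell.$$

The terms of $\Lambda_x$ are independent. Since $\theta(y)\le\theta^+(y)$, a term coming from arm $y$ has mean at least $\hat I_x(y)$. Its range has length $\lesssim\hat\lambda^x(y)-\theta^+(y)$, which is at most $\hat I_x(y)^{1/2}$ by (6). Hoeffding's inequality gives, for a constant $a>0$,
$$\mathbb P[\Lambda_x<\ell]\le e^{-2a(M-\ell)^2/M}\le e^{-a\gamma^2\ell}.$$
On $\mathcal L$, the conditional expected number of measurements in Step 5 is thus at most $W+|G|e^{-a\gamma^2\ell}$. Each costs $O(D\ell/h^2)$.

Collecting these bounds and using (16), Steps 2–5 contribute at most
$$(1+O(\gamma))C\ell+O(Z)\big(\ell^{-1/2}+\gamma^{-O(1)}p+e^{-a\gamma^2\ell}\big)+O(D\ell/h^2).$$
By (15), the second term is $o(C\ell)$. The third is $\gamma^{-O(1)}\ell/\epsilon=o(\ell^2/\epsilon)$.

**Step 6.** Let $\mathcal R'$ be the regret incurred while $\mathcal A$ runs, so that $\mathbb E\mathcal R'\le R^{\mathcal A}_\theta(T)$. Work outside (E1)–(E3), where $\hat m\le\theta^\star+h$.

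If $\mathcal A$ is stopped, then (14) gives
$$\mathcal R'\ge-hT+3gT-gT\ge gT.$$
By (13), the remaining rounds then cost at most $2\epsilon T\le2\mathcal R'/\gamma$. Whether or not $\mathcal A$ is stopped, Step 6 costs at most $3\mathcal R'/\gamma$. Summing over all steps proves (ii). ∎

## Appendix D. Proofs of Theorem 4 and Corollary 5

By Theorem 3(i), both algorithms are uniformly good.

In all cases of Theorem 4, $v(s)\gtrsim s^{d/2}$ for small $s$. Proposition 2(i) then gives $C_\epsilon(\theta)\ell\gtrsim\sqrt{T\ell}$. The term $\ell^2/\epsilon\lesssim T^{1/3}\ell^2$ in Theorem 3 is therefore negligible. It remains to show that
$$R^{\mathcal A_i}_\theta(T)=o(\gamma\,C_\epsilon(\theta)\,\ell).\tag{22}$$

**The volume estimate.** This stage lasts $O(T^{1/4}\ell)$ rounds. With probability at least $1-1/T$, all its averages are within $\tau$ of their means. The largest average then lies in $[\theta^\star-2\tau,\theta^\star+\tau]$. Every cube that meets $\{\Delta\le\tau\}$ is counted, and every counted cube lies in $\{\Delta\le8\tau\}$. Hence
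$$v(\tau)\le\hat v\le v(8\tau).$$
We condition on this event. Its complement contributes at most $1$ to the regret.

**Algorithm $\mathcal A_1$, nondegenerate case.** Here $\hat v\lesssim\tau^{d/2}$, so elimination is selected for large $T$. On all of $\mathcal X$, we have $\Delta(x)\asymp\min_i\rho(x,x_i^\star)^2$.

The center of the level-$j$ cube containing $x_1^\star$ has gap $O(\gamma^22^{-j})$, which is at most $2^{-j}$ for large $T$. A descendant $y$ of $x\in G_j$ satisfies $\Delta(y)\lesssim\Delta(x)+2^{-j}$. Lemma 6 thus applies with $\mu=\theta^\star$ and $B=O(1)$.

The nodes counted by $N_j$ lie within distance $O(2^{-j/2})$ of a maximizer, so $N_j\lesssim\gamma^{-d}$. By Lemma 6(ii), the regret is $O(\gamma^{-d-1}\sqrt T)$. This proves (22).

**Algorithm $\mathcal A_1$, degenerate case.** Let $\theta$ be $C^\infty$ with interior maximizers. If the Hessian is nonsingular at every maximizer, then the maximizers are isolated, hence finitely many, and the previous case applies.

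Otherwise, in suitable orthonormal coordinates around some maximizer,
$$\Delta\lesssim z_1^2+\dots+z_{d-1}^2+|z_d|^3.$$
Hence $v(s)\gtrsim s^{d/2-1/6}$, and the linear bandit algorithm is selected for large $T$. Proposition 2(i) also gives
$$C_\epsilon(\theta)\ell\gtrsim\epsilon^{-1/6}\sqrt{T\ell}\gtrsim T^{1/2+\xi}.$$

We use Proposition 5.1 of Lattimore et al. (2020). Consider $k$ arms with distinct feature vectors spanning $\mathbb R^{d'}$, with 1-subgaussian noise and means in $[0,1]$. If the means are uniformly within $\eta$ of a linear function of the features, their algorithm has regret
$$O\big(\sqrt{d'T\log(kT)}+\eta T\sqrt{d'}\log T\big).$$
The algorithm does not need to know $\eta$.

Here $k\lesssim T^d$ and $d'\lesssim T^\xi$. The features are distinct, and they span because the number of grid points per axis exceeds the degree. By Jackson's theorem, the error of best polynomial approximation of a $C^\infty$ function decays faster than any power of the degree. So $\eta=O(1/T)$.

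Discretization costs at most $1$. The regret is therefore $O(T^{1/2+\xi/2}\sqrt\ell)$, which proves (22).

**Algorithm $\mathcal A_2$.** Here $\hat v\asymp\tau^\beta$, so $k\asymp T^{\beta/2}$. Split the sampled arms into two groups of size $k$, and let $\Gamma_i$ be the smallest gap in group $i$. For a constant $a>0$, we have $\mathbb P[\Gamma_i>s]\le e^{-aks^\beta}$. Consequently
$$\mathbb E\Gamma_i\lesssim T^{-1/2},\qquad\mathbb E(k\Gamma_i^\beta)^2\lesssim1.$$

Given the sampled arms, Lemma 6 applies with $\mu=\theta^\star-\min_i\Gamma_i$ and $B=1$. Replacing $\theta^\star$ by $\mu$ accounts for an expected regret $O(\sqrt T)$.

For $4^j\le T$, put $t_j=2^{-j}\sqrt T\ge1$. An arm of group $i$ that is counted by $N_j$ has gap at most $\Gamma_{3-i}+14\cdot2^{-j}$. Given the other group, the number of arms of group $i$ with this property is binomial, with mean $\lesssim k\Gamma_{3-i}^\beta+t_j^\beta$. Hence $\mathbb EN_j^2\lesssim t_j^{2\beta}$.

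Using $\log N_j\le\beta\log t_j+N_j/t_j^\beta$, we obtain
$$\mathbb E\sum_{j:\,4^j\le T}2^jN_j\log(2N_jt_j^2)\lesssim\sqrt T\sum_{j:\,4^j\le T}t_j^{\beta-1}\log(2t_j)\lesssim\sqrt T,$$
because $\beta<1$. Thus $R^{\mathcal A_2}_\theta(T)=O(\sqrt T)$. This proves (22) and completes the proof of Theorem 4.

Finally, Proposition 2(ii) applies to every $\theta$ in the first class of Theorem 4. So (4) holds there with $\zeta=0$, for every algorithm that is uniformly good at level $\epsilon$, including $\pi_1$. Together with Theorem 4 and Proposition 2(ii)–(iii), this proves Corollary 5. ∎
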